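# Minimax Rates of Distributed Stochastic Subgradient Projection over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that minimize the average of private nonsmooth convex costs over a convex set, using noisy subgradients and a time-varying directed network. For every shift-invariant class of uniformly connected graph sequences, we determine the optimal dimension-free error up to universal constants. After sufficiently many rounds $\Gamma$, it is $\Theta(LR/\sqrt{\kappa\Gamma})$ for convex costs and $\Theta(L^2/(\sigma\kappa\Gamma))$ for $\sigma$-strongly convex costs. Here $L$ bounds the subgradients, $R$ bounds the initial distance, and $\kappa$ is a combinatorial parameter of the class and the noise level $\nu$. The algorithm needs neither out-degrees nor future graphs. The lower bound covers all randomized algorithms, even those that know the whole sequence. We evaluate $\kappa$ for arbitrary switching, for every fixed undirected graph, and for the directed ring. On rings, $L^2/\kappa\asymp L^2+L\nu+\nu^2/N$, which improves the best earlier coefficient by a factor of up to order $\sqrt N$.

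## 1. Introduction

Distributed subgradient methods [2] minimize a sum of costs when each cost is known to only one agent. For time-varying directed graphs, Nedić and Olshevsky [3, 4] used push-sum to obtain the rates $O(\ln\Gamma/\sqrt\Gamma)$ and $O(\ln\Gamma/\Gamma)$. Zhu et al. [1, Theorems 7 and 8] stated these rates for constrained, nonsmooth, stochastic problems, using the weight-balancing technique of [5]. Their problem is the subject of this paper.

The dependence on $\Gamma$ is now understood. Lin and Liu [6] removed the logarithms for push-sum, although push-sum constants can be exponential in $N$. Wu et al. [7] removed them for the last iterate on fixed undirected graphs. Optimal communication complexities are known for fixed undirected networks [8, 9] and for time-varying networks with balanced gossip matrices [10, 11].

The leading coefficient is less well understood. Write the leading terms as $R\sqrt{\Lambda/\Gamma}$ and $\Lambda/(\sigma\Gamma)$. Methods with local steps give $\Lambda\asymp L^2+\nu^2$ [9, 11]. Mini-batching gives $\Lambda\asymp DL^2+\nu^2/N$, where $D$ is the time needed to cross the network [12, 13]. The classical lower bound is $L^2+\nu^2/N$; see [14, 16]. The gap can be a factor of order $N$.

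The closest finer results concern a cost shared by all agents. Woodworth et al. [14] bounded the error through the depth and size of an oracle graph. In [15], the smooth problem with intermittent communication was solved up to logarithms. Tyurin and Richtárik [13] obtained topology-dependent bounds for a shared cost, including a square-root law on the line. For private costs, their method aggregates over the whole network at each step.

Our aim is to find $\Lambda$ for private nonsmooth costs. The contributions are as follows.

- (i) We define the speed $\kappa$ of a class of graph sequences and give an algorithm with $\Lambda=O(L^2/\kappa)$. It balances the agents' weights through their step-sizes.
- (ii) We prove a matching lower bound for every class, with no logarithmic loss.
- (iii) We compute $\kappa$ in several cases. For the class in [1], the optimal coefficient is $L^2+\min\{\nu^2,NL^2\}+\nu^2/N$, and messages of $2d+N$ numbers suffice in dimension $d$.

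Unlike in [1], agents have labels and know $N$, and the general algorithm sends long messages. The lower bound uses a dimension that grows polynomially with $\Gamma$, and noise whose law depends on the query point.

Several tools are borrowed. The outer loop combines communication sliding [9], an optimistic step [17] and restarts [19]. The balancing rule uses the quadratic drift argument of queueing theory [18]. The hard functions extend Nemirovski's [16], and the short messages use network coding [20, 21].

*Organization.* Section 2 gives the model and the algorithm. Section 3 states the results and Section 4 proves the convergence bounds. Section 5 evaluates the speed, and Section 6 concludes.

*Notation.* Vectors in $\mathbb R^d$ are bold, $\|\cdot\|$ is the Euclidean norm, and $\Pi_{\mathcal U}$ is the projection onto $\mathcal U$. A bar denotes an average over agents. We write $a\asymp b$ if $a/b$ lies between two positive universal constants.

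## 2. Problem Setup, Algorithm Description, and Assumptions

The $N\ge2$ agents solve

$$\min_{\mathbf u\in\mathcal U}\ g(\mathbf u)=\frac1N\sum_{i=1}^N g_i(\mathbf u).$$

In round $\tau=1,2,\dots$, each agent makes at most one oracle query. It then broadcasts a message to its out-neighbors in a directed graph $\mathcal G(\tau)$.

A *slot* is a pair $e=(i,\tau)$. We write $(i,\tau)\prec(j,\tau')$ if $\tau<\tau'$ and information can travel from $i$ to $j$ during rounds $\tau,\dots,\tau'-1$, waiting or crossing one edge in each round. For a vector $\rho$ indexed by agents, $\rho_e$ means $\rho_i$.

*Assumption 1.* The graph sequence is fixed in advance and belongs to a class $\mathfrak G$. In each member of $\mathfrak G$, the union of any $B$ consecutive graphs is strongly connected. Deleting the first graph of a member gives another member.

Examples are a fixed graph, the shifts of a periodic sequence, and arbitrary switching within a family of strongly connected graphs. Put $D=NB$. Information reaches a new agent every $B$ rounds until all have it, so $(i,\tau)\prec(j,\tau')$ whenever $\tau'\ge\tau+D$.

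*Assumption 2.* The set $\mathcal U\subseteq\mathbb R^d$ is closed and convex. Each $g_i:\mathbb R^d\to\mathbb R$ is convex, with subgradients of norm at most $L$ on $\mathcal U$. A minimizer $\mathbf u^*$ exists, and $g^*=g(\mathbf u^*)$. The agents share a point $\mathbf u_0\in\mathcal U$. In the *convex case*, $\|\mathbf u_0-\mathbf u^*\|\le R$. In the *strongly convex case*, $g$ is $\sigma$-strongly convex on $\mathcal U$.

*Assumption 3.* A query $\mathbf u_e\in\mathcal U$ at a slot of agent $i$ returns $\mathbf s_e=\mathbf s_i(\mathbf u_e,\xi_e)$. The seeds $\xi_e$ are independent of each other and of the agents' own randomness. For fixed $\mathbf u$, the answer has mean $\nabla g_i(\mathbf u)\in\partial g_i(\mathbf u)$, and $\mathbb E\|\mathbf s_i(\mathbf u,\xi_e)-\nabla g_i(\mathbf u)\|^2\le\nu^2$.

A second-moment bound is also what [1, (41)] uses. The agents know the constants in these assumptions. Averaging

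$$n=1+\lfloor\nu^2/L^2\rfloor$$

answers reduces the variance to at most $L^2$.

*Definition 4 (levels).* Fix a window of consecutive rounds and $\rho\in[0,\infty)^N$. Consider only slots in the window, and add an element $\top$ that succeeds all of them. Recursively, let $\theta(e)$ be the $n$th largest of the numbers

$$\theta(e')+\rho_{e'},\qquad e'\prec e,$$

counted with multiplicity. Put $\theta(e)=0$ if $e$ has fewer than $n$ predecessors. The *depth* of the window is $H(\rho)=\theta(\top)$.

Levels are nondecreasing along $\prec$. The depth is continuous, nondecreasing and positively homogeneous in $\rho$. For $n=1$ it is the largest weight of a chain.

*Definition 5 (speed).* For $P\ge1$, let $h(P)$ be the minimum of $H(\gamma_1^2,\dots,\gamma_N^2)$ over all windows of $P$ rounds in members of $\mathfrak G$ and all $\gamma\ge0$ with $\bar\gamma=1$. Put

$$\kappa_P=\frac{h(P)}{P+D},\qquad \kappa=\sup_{P\ge1}\kappa_P .$$

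If $P<n$, a vector $\gamma$ supported on one agent shows that $h(P)=0$. If $P\ge n$, then $H(\rho)\ge\max_i\rho_i$. Also $H(1,\dots,1)\le P$. Hence $1\le h(P)\le P$ for $P\ge n$, and $0<\kappa\le1$.

We now describe the algorithm. Fix $P\ge n$ and put

$$K=\left\lceil\frac{2N^3P^2}{h(P)}\right\rceil,\qquad \Delta=K(P+D),\qquad V=\frac{100L^2}{K\,h(P)}.\tag{1}$$

**Outer loop.** The inputs are $\mathbf u_0$, a radius $r$, and a number $J$ of *phases*, each lasting $\Delta$ rounds. Set $\eta=r/\sqrt{JV}$, $\beta=L/r$, $\mathbf w^0=\mathbf v^0=\mathbf u_0$ and $\mathbf y_i^0=0$. Let $\mathcal B$ be the ball of radius $L$ about the origin. In phase $j=0,\dots,J-1$, define

$$\mathbf z^j=\Pi_{\mathcal U}[\mathbf v^j+\bar{\mathbf y}^j/\beta],\qquad \mathbf p_e=\Pi_{\mathcal B}[\mathbf y_i^j+\beta(\mathbf u_e-\mathbf z^j)]\tag{2}$$

for each query $\mathbf u_e$ of agent $i$. The phase produces a common point $\mathbf w^{j+1}$ and weights $a(e)\ge0$. Then

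$$\mathbf y_i^{j+1}=\frac N\eta\sum_{e\text{ of }i}a(e)\mathbf p_e,\qquad \mathbf v^{j+1}=\Pi_{\mathcal U}[\mathbf v^j+\bar{\mathbf y}^{j+1}/\beta].\tag{3}$$

The output is $\hat{\mathbf u}=J^{-1}\sum_j\mathbf z^j$.

**Ordinary epoch.** A phase consists of $K$ *epochs*. Each has a window of $P$ rounds, followed by $D$ rounds without queries. Throughout an epoch, agents relay the data of all its slots that they have heard of. Everyone therefore knows all these data when it ends.

An ordinary epoch starts with a common point $\mathbf w$ and step-sizes $\gamma\ge0$. Levels are computed with $\rho_i=\gamma_i^2$. Each slot with $\rho_e>0$ independently draws a *mark* $m(e)$, uniform on

$$I_e=(\theta(e),\theta(e)+\rho_e].$$

Marks are almost surely distinct. Let $A(e)$ list the marked slots $e'\prec e$ with $m(e')\le\theta(e)$, in increasing order of marks. To obtain $\mathbf u_e$, start from $\mathbf x=\mathbf w$ and, for each $e'\in A(e)$ in order, apply

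$$\mathbf x\leftarrow\Pi_{\mathcal U}\Big[\Big(1-\frac1n\Big)\mathbf x+\frac1n\big(\mathbf u_{e'}-\gamma_{e'}(\mathbf s_{e'}+\mathbf p_{e'})\big)\Big].\tag{4}$$

This uses only information available at $e$. The new common point is $\mathbf u_\top$.

The weights come from an auxiliary walk. Declare each marked slot *accepted* independently with probability $1/n$. Start at $\top$. From $e$, move to the accepted member of $A(e)$ with the largest mark, and stop if there is none. Let $\pi(e)$ be the probability of visiting $e$, given the marks, and put $a(e)=\gamma_e\pi(e)$. The agents compute these numbers by a backward recursion after the epoch.

**Weight-balancing.** Put $b=\eta/K$. A phase starts from $\mathbf w^j$ with backlogs $Q_i^1=b/N$. Epochs $k=1,\dots,K-1$ are ordinary, with

$$\gamma_i=\frac{Q_i^k}{P},\qquad a_i^k=\sum_{e\text{ of }i\text{ in epoch }k}a(e),\qquad Q_i^{k+1}=Q_i^k-a_i^k+\frac bN.\tag{5}$$

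Thus an agent that has received too little weight takes larger steps. Epoch $K$ clears the backlog. All slots of its window query the current point $\mathbf w$, each slot of agent $i$ has weight $a(e)=Q_i^K/P$, and

$$\mathbf w^{j+1}=\Pi_{\mathcal U}\Big[\mathbf w-\sum_e a(e)(\mathbf s_e+\mathbf p_e)\Big].\tag{6}$$

**Schedule.** In the convex case, run the outer loop once, with $r=R$ and $J=\lfloor\Gamma/\Delta\rfloor$. In the strongly convex case, run it in stages $s=0,1,\dots$, each starting from the previous output, with

$$J_s=2^s,\qquad r_s=8\varepsilon_s/\sigma,\qquad \varepsilon_s=\sqrt{V/J_s}+L/J_s .$$

Let $\hat{\mathbf u}(\Gamma)$ be the last output available after $\Gamma$ rounds, or $\mathbf u_0$ if there is none. All agents hold this point.

## 3. Main Results

**Theorem 6.** *Let Assumptions 1–3 hold, and let $P\ge n$ and $\Gamma\ge1$. In the convex case,*

$$\mathbb E[g(\hat{\mathbf u}(\Gamma))-g^*]\le LR\Big(\frac{15}{\sqrt{\kappa_P\Gamma}}+\frac{2\Delta}{\Gamma}\Big).$$

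*In the strongly convex case, $\hat{\mathbf u}(\Gamma)\to\mathbf u^*$ with probability 1, and*

$$\mathbb E[g(\hat{\mathbf u}(\Gamma))-g^*]\le\frac{L^2}{\sigma}\Big(\frac{6400}{\kappa_P\Gamma}+\frac{256\Delta^2}{\Gamma^2}\Big).$$

For the converse, an *algorithm* is any measurable rule that chooses $\mathbf u_e\in\mathcal U$ from shared randomness and the answers at slots $e'\prec e$. It may know the graph sequence. Its output in $\mathcal U$ may depend on all $N\Gamma$ answers.

**Theorem 7.** *Let $\mathfrak G$ satisfy Assumption 1, and let $\Gamma\ge n$. In each of the two cases, there are a sequence in $\mathfrak G$, a dimension $d$ and a ball $\mathcal U$ with the following property. Every algorithm has, on some instance satisfying Assumptions 2 and 3, expected error at least*

$$\frac{LR}{32\sqrt{\kappa(\Gamma+D)}}\quad\text{(convex case)},\qquad \frac{L^2}{1024\,\sigma\kappa(\Gamma+D)}\quad\text{(strongly convex case)}.$$

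Since $\kappa\le1$ and $\Delta\ge n+D$, the two theorems give the following.

**Corollary 8.** *Choose $P$ with $\kappa_P\ge\kappa/2$. For all $\Gamma\ge\Delta^2$, the dimension-free minimax errors over $\mathfrak G$ in the two cases are*

$$\asymp\frac{LR}{\sqrt{\kappa\Gamma}}\qquad\text{and}\qquad\asymp\frac{L^2}{\sigma\kappa\Gamma}.$$

The threshold $\Delta^2$ is polynomial in $N$, $B$ and $P$. We do not claim that it is optimal.

**Proposition 9.** *The speed has the following values.*

*(a) For the class of all sequences with connectivity parameter $B$,*

$$L^2/\kappa\asymp\Lambda_0:=L^2+\min\{\nu^2,DL^2\}+\nu^2/N .$$

*(b) For a fixed connected undirected graph, let $\mathcal N(i,t)$ be the set of agents within distance $t$ of $i$. Let $t_i$ be the least positive integer $t$ with $t\,|\mathcal N(i,t)|\ge n$. Then*

$$\frac{\psi^2}{3}\le\frac1\kappa\le100\,\psi^2,\qquad\psi=\frac1N\sum_i\sqrt{t_i}.$$

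*(c) For the path, the undirected ring and the directed ring, $L^2/\kappa\asymp L^2+L\nu+\nu^2/N$.*

Part (a) with $B=1$ is the setting of [1]. There, the centralized coefficient $L^2+\nu^2/N$ is unattainable when $L\ll\nu\ll NL$. On a ring with $\nu^2=NL^2$, both earlier upper bounds have coefficient of order $NL^2$, whereas the optimal one is $\sqrt N L^2$.

In case (a), a simpler phase gives short messages and a smaller transient.

**Theorem 10.** *Under Assumptions 1–3, there is an algorithm with messages of $2d+N$ real numbers whose expected errors in the two cases are at most*

$$4R\Big(\sqrt{\frac{\Lambda_0}{\Gamma}}+\frac{DL}{\Gamma}\Big)\qquad\text{and}\qquad\frac{512}{\sigma}\Big(\frac{\Lambda_0}{\Gamma}+\frac{2D^2L^2}{\Gamma^2}\Big).$$

*Remark 11.* We do not use [1, Lemma 9], which asserts geometric convergence of products of the weight-balancing matrices $W(\tau)$ to the averaging matrix. That lemma fails when the cycle $1\to2\to3\to1$ alternates with the same cycle plus the edge $1\to3$. It would imply $W(\tau)\mathbf 1-\mathbf 1\to0$, and hence $w(\tau+1)-w(\tau)\to0$ by the update [1, (7)]. The weights would then asymptotically balance both graphs. The equations $w_1=w_2=w_3$ and $2w_1=w_3$ force $w(\tau)\to0$. Thus $W(\tau)\to I$, which contradicts the lemma.

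## 4. Analysis of Convergence Results

We first show that the walk collects half of the depth on average. We then analyze an epoch, a phase and the outer loop.

**Lemma 12.** *If $e$ is a slot or $\top$, and $0<t\le\theta(e)$, then $t\in I_{e'}$ for at least $n$ slots $e'\prec e$.*

*Proof.* Choose a minimal $e^*\preceq e$ with $\theta(e^*)\ge t$. It has $n$ predecessors with $\theta(e')+\rho_{e'}\ge t$. By minimality, each of them has $\theta(e')<t$. ∎

**Lemma 13.** *In an ordinary epoch, $\mathbb E\sum_e\pi(e)\rho_e\ge H(\rho)/2$, where the expectation is over the marks.*

*Proof.* Let $\top=e_0,e_1,\dots,e_\ell$ be the walk. Put $Z=\sum_{k\ge1}\rho_{e_k}$ and $m(e_{\ell+1})=0$. The interval $(0,H(\rho)]$ is partitioned into the *jumps* $(\theta(e_k),m(e_k)]$, for $1\le k\le\ell$, and the *gaps* $(m(e_{k+1}),\theta(e_k)]$, for $0\le k\le\ell$. The jumps have total length at most $Z$.

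For a marked slot $e$ and $t\in I_e$, let $E_{e,t}$ be the event that $t$ lies in a gap whose index $k$ satisfies $e\prec e_k$. Let $E'_{e,t}$ be the same event for the walk in which $e$ is forced to be rejected. This second walk is independent of the mark and the acceptance of $e$.

On $E_{e,t}$, the two walks agree up to $e_k$, and rejecting $e$ can only enlarge gap $k$. Hence $E_{e,t}\subseteq E'_{e,t}$.

Conversely, suppose that $e$ is accepted and $E'_{e,t}$ holds at $t=m(e)$, with gap index $k$. The first $k$ moves of the modified walk go to marks larger than $t$, so the true walk makes the same moves. Then $e$ is the accepted member of $A(e_k)$ with the largest mark, and it is visited. Therefore

$$\rho_e\,\mathbb E\pi(e)\ge\frac1n\int_{I_e}\mathbb P(E'_{e,t})\,dt\ge\frac1n\int_{I_e}\mathbb P(E_{e,t})\,dt .$$

Sum over $e$. By Lemma 12, each $t$ in a gap is counted at least $n$ times. So $\mathbb EZ$ is at least the expected total length of the gaps, and $H(\rho)\le2\,\mathbb EZ$. ∎

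For a slot of agent $i$, put $\boldsymbol\mu_e=\nabla g_i(\mathbf u_e)+\mathbf p_e$ and $G_e=\langle\boldsymbol\mu_e,\mathbf u_e-\mathbf u^*\rangle$. Note that $\|\boldsymbol\mu_e\|\le2L$.

**Lemma 14.** *Conditionally on the history before an ordinary epoch and on its marks,*

$$\mathbb E\|\mathbf u_\top-\mathbf u^*\|^2\le\|\mathbf w-\mathbf u^*\|^2-2\sum_ea(e)\,\mathbb EG_e+5L^2\sum_e\pi(e)\gamma_e^2 .$$

*Proof.* By induction, $\mathbf u_e$ and $\boldsymbol\mu_e$ depend only on the seeds of slots with marks at most $\theta(e)$. Lists are processed in increasing order of marks, and $m(e')>\theta(e')$. So in (4) the seed $\xi_{e'}$ is independent of $(\mathbf x,\mathbf u_{e'},\boldsymbol\mu_{e'})$.

Drop the projection, separate the noise, and use convexity of the squared norm. The new point $\mathbf x^+$ satisfies

$$\begin{aligned}\mathbb E\|\mathbf x^+-\mathbf u^*\|^2&\le\Big(1-\frac1n\Big)\mathbb E\|\mathbf x-\mathbf u^*\|^2+\frac1n\mathbb E\|\mathbf u_{e'}-\gamma_{e'}\boldsymbol\mu_{e'}-\mathbf u^*\|^2+\frac{\gamma_{e'}^2\nu^2}{n^2}\\&\le\Big(1-\frac1n\Big)\mathbb E\|\mathbf x-\mathbf u^*\|^2+\frac1n\big(\mathbb E\|\mathbf u_{e'}-\mathbf u^*\|^2+c_{e'}\big),\end{aligned}$$

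where $c_e=5L^2\gamma_e^2-2\gamma_e\mathbb EG_e$. If $A(e)=(e_1,\dots,e_\ell)$, iteration gives

$$\mathbb E\|\mathbf u_e-\mathbf u^*\|^2\le\Big(1-\frac1n\Big)^{\ell}\|\mathbf w-\mathbf u^*\|^2+\sum_{k=1}^\ell\frac1n\Big(1-\frac1n\Big)^{\ell-k}\big(\mathbb E\|\mathbf u_{e_k}-\mathbf u^*\|^2+c_{e_k}\big).$$

The walk inspects marks in decreasing order, so it inspects no slot twice. It is therefore a Markov chain, and the coefficients above are its stopping and transition probabilities. Expanding from $\top$ gives the bound $\|\mathbf w-\mathbf u^*\|^2+\sum_e\pi(e)c_e$. ∎

**Lemma 15.** *Each phase satisfies*

$$\sum_{e\text{ of }i}a(e)=\frac\eta N\ \text{ for all }i,\qquad \mathbb E\|\mathbf w^{j+1}-\mathbf u^*\|^2\le\mathbb E\|\mathbf w^j-\mathbf u^*\|^2-2\,\mathbb E\sum_ea(e)G_e+\eta^2V.\tag{7}$$

*Proof.* Since $a_i^k\le P\gamma_i=Q_i^k$, the backlogs stay nonnegative. Summing (5) gives $\sum_{k<K}a_i^k+Q_i^K=Kb/N$, which is the first claim.

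Put $\phi=h(P)/P\le1$. For $k<K$, put $X_k=\langle a^k,Q^k\rangle=P\sum_e\pi(e)\gamma_e^2$. Lemma 13 and Definition 5 give

$$\mathbb E[X_k\mid Q^k]\ge\frac P2h(P)\Big(\frac{\bar Q^k}{P}\Big)^2=\frac\phi2(\bar Q^k)^2.\tag{8}$$

From $0\le a^k\le Q^k$ we get $\|a^k\|^2\le X_k$, so

$$\|Q^{k+1}\|^2\le\|Q^k\|^2-X_k+2b\bar Q^k+b^2/N .$$

Using $2b\bar Q^k\le\phi(\bar Q^k)^2/4+4b^2/\phi$ and (8), we obtain

$$\mathbb E\|Q^{k+1}\|^2\le\mathbb E\|Q^k\|^2-\tfrac12\mathbb EX_k+5b^2/\phi .\tag{9}$$

Since $\|Q^1\|^2=b^2/N$, summing yields $\sum_{k<K}\mathbb EX_k\le10Kb^2/\phi$.

Also, (8) gives $\mathbb EX_k\ge\phi\,\mathbb E\|Q^k\|^2/(2N^2)$. Induction in (9) then yields $\mathbb E\|Q^K\|^2\le20N^2b^2/\phi^2$.

The sum in (6) has conditional second moment at most

$$4L^2\Big(\sum_iQ_i^K\Big)^2+\frac{\nu^2}{P}\|Q^K\|^2\le5L^2N\|Q^K\|^2 .$$

Expand the square in (6) and apply Lemma 14 to the earlier epochs. This gives (7), with last term at most

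$$5L^2\Big(\frac{10Kb^2}{\phi P}+\frac{20N^3b^2}{\phi^2}\Big)=\frac{50L^2\eta^2}{Kh(P)}\Big(1+\frac{2N^3P^2}{Kh(P)}\Big)\le\eta^2V.\qquad∎$$

**Lemma 16.** *For any phase routine satisfying (7), if $\mathbb E\|\mathbf u_0-\mathbf u^*\|^2\le r^2$, then*

$$\mathbb E[g(\hat{\mathbf u})-g^*]\le r\big(\sqrt{V/J}+L/J\big).$$

*Proof.* We argue pathwise until the last step. Put $\mathbf q_i=-\nabla g_i(\hat{\mathbf u})\in\mathcal B$. For a slot of agent $i$ in phase $j$, the subgradient inequalities at $\hat{\mathbf u}$ and $\mathbf u_e$ give

$$g_i(\hat{\mathbf u})-g_i(\mathbf u^*)+\langle\mathbf q_i,\hat{\mathbf u}-\mathbf z^j\rangle\le G_e+\langle\mathbf q_i-\mathbf p_e,\mathbf u_e-\mathbf z^j\rangle+\langle\mathbf p_e,\mathbf u^*-\mathbf z^j\rangle.\tag{10}$$

Multiply by $a(e)/\eta$ and sum over the phase. The projection defining $\mathbf p_e$ gives

$$2\beta\langle\mathbf q_i-\mathbf p_e,\mathbf u_e-\mathbf z^j\rangle\le\|\mathbf q_i-\mathbf y_i^j\|^2-\|\mathbf q_i-\mathbf p_e\|^2-\|\mathbf p_e-\mathbf y_i^j\|^2 .$$

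By (3) and Jensen's inequality, the middle terms on the right of (10) contribute at most

$$\frac1{2\beta N}\sum_i\Big(\|\mathbf q_i-\mathbf y_i^j\|^2-\|\mathbf q_i-\mathbf y_i^{j+1}\|^2-\|\mathbf y_i^{j+1}-\mathbf y_i^j\|^2\Big).\tag{11}$$

The last terms contribute $\langle\bar{\mathbf y}^{j+1},\mathbf u^*-\mathbf z^j\rangle$. The projections defining $\mathbf v^{j+1}$ and $\mathbf z^j$, and Young's inequality, give

$$\begin{aligned}\langle\bar{\mathbf y}^{j+1},\mathbf u^*-\mathbf v^{j+1}\rangle&\le\tfrac\beta2\big(\|\mathbf u^*-\mathbf v^j\|^2-\|\mathbf u^*-\mathbf v^{j+1}\|^2-\|\mathbf v^{j+1}-\mathbf v^j\|^2\big),\\ \langle\bar{\mathbf y}^{j},\mathbf v^{j+1}-\mathbf z^j\rangle&\le\tfrac\beta2\big(\|\mathbf v^{j+1}-\mathbf v^j\|^2-\|\mathbf v^{j+1}-\mathbf z^j\|^2\big),\\ \langle\bar{\mathbf y}^{j+1}-\bar{\mathbf y}^j,\mathbf v^{j+1}-\mathbf z^j\rangle&\le\tfrac\beta2\|\mathbf v^{j+1}-\mathbf z^j\|^2+\tfrac1{2\beta}\|\bar{\mathbf y}^{j+1}-\bar{\mathbf y}^j\|^2 .\end{aligned}$$

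Add these three inequalities to (11). The term in $\|\bar{\mathbf y}^{j+1}-\bar{\mathbf y}^j\|^2$ is absorbed by the last part of (11). Now sum over $j$. The inner products on the left of (10) sum to zero, so

$$J\big(g(\hat{\mathbf u})-g^*\big)\le\frac1\eta\sum_ea(e)G_e+\frac{L^2}{2\beta}+\frac\beta2\|\mathbf u_0-\mathbf u^*\|^2 .$$

By (7), the first term has expectation at most $r^2/(2\eta)+J\eta V/2$. Substituting $\eta$ and $\beta$ finishes the proof. ∎

*Proof of Theorem 6.* We show that any phase routine of length $\Delta$ satisfying (7) has, in the two cases, expected error at most

$$R\Big(\sqrt{\frac{2V\Delta}{\Gamma}}+\frac{2L\Delta}{\Gamma}\Big)\qquad\text{and}\qquad\frac1\sigma\Big(\frac{64V\Delta}{\Gamma}+\frac{256L^2\Delta^2}{\Gamma^2}\Big).\tag{12}$$

The theorem follows because $V\Delta=100L^2/\kappa_P$ by (1).

In the convex case, if $\Gamma\ge\Delta$, apply Lemma 16 with $J\ge\Gamma/(2\Delta)$. Otherwise the error is at most $LR$.

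In the strongly convex case, every $\mathbf u\in\mathcal U$ satisfies

$$\tfrac\sigma2\|\mathbf u-\mathbf u^*\|^2\le g(\mathbf u)-g^*\le L\|\mathbf u-\mathbf u^*\|.$$

Hence $\|\mathbf u_0-\mathbf u^*\|\le2L/\sigma\le r_0$. The error never exceeds $2L^2/\sigma$, which covers $\Gamma<\Delta$.

Suppose that stage $s$ starts with mean squared distance at most $r_s^2$. By Lemma 16, its expected error is at most $8\varepsilon_s^2/\sigma$. Its output therefore has mean squared distance at most $16\varepsilon_s^2/\sigma^2\le r_{s+1}^2$, since $\varepsilon_{s+1}\ge\varepsilon_s/2$. The bound thus holds for all stages.

The last completed stage has $2^s\ge\Gamma/(4\Delta)$, which gives (12). Finally, $\sum_sr_s^2<\infty$, so the squared distances of the outputs are almost surely summable. ∎

*Proof of Theorem 7.* We prove the bounds with $h=h(\Gamma)\ge1$ in place of $\kappa(\Gamma+D)$. This suffices because $h\le\kappa(\Gamma+D)$.

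*Step 1: the instance.* Choose a window and a vector $\gamma$ attaining $h$. By shift invariance, we may take the window to be rounds $1,\dots,\Gamma$. Put $\rho_i=\lfloor2\gamma_i\rfloor^2$ and $H=H(\rho)$. The levels are integers, and

$$\frac1N\sum_i\sqrt{\rho_i}\ge1,\qquad\rho_{\max}\le H\le4h .$$

Set

$$M=2n-1,\qquad k_i=M\rho_i,\qquad T=2M(H+\rho_{\max})\le16Mh,\qquad\delta=\frac1{2(T+1)\sqrt T}.$$

Split $\mathbb R^d$ into $T$ blocks of $d_0$ coordinates. Let $\boldsymbol\omega_j$ be supported on block $j$, with independent uniform entries $\pm d_0^{-1/2}$. These vectors are orthonormal.

In the convex case put $\sigma=0$. In the strongly convex case put $R=L/(16\sigma\sqrt h)$. Let $\mathcal U$ be the ball of radius $R$ about $\mathbf u_0=0$. Define

$$x_j(\mathbf u)=\frac{\langle\boldsymbol\omega_j,\mathbf u\rangle}{R},\qquad F_i(\mathbf u)=\frac1{\sqrt{k_i}}\max_{\substack{S\subseteq\{1,\dots,T\}\\|S|=k_i}}\sum_{j\in S}\big(x_j(\mathbf u)-j\delta\big),$$

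with $F_i=0$ if $k_i=0$. Let $g_i=\frac{LR}2F_i+\frac\sigma2\|\cdot\|^2$. Its subgradients on $\mathcal U$ have norm at most $L/2+\sigma R\le L$.

The oracle selects a maximizing set $S$ by a fixed rule and sorts it. It keeps every $M$th element, starting from a uniformly random one of the first $M$. Calling the resulting set $C_e$, it returns

$$\mathbf s_e=\frac{LM}{2\sqrt{k_i}}\sum_{j\in C_e}\boldsymbol\omega_j+\sigma\mathbf u_e.\tag{13}$$

If $k_i=0$, then $C_e=\emptyset$ and $\mathbf s_e=\sigma\mathbf u_e$. The oracle is unbiased, with variance at most $L^2(M-1)/4\le\nu^2$. Distinct elements of $C_e$ differ by at least $M$.

*Step 2: hidden indices.* Treat the output as a query at $\top$. Call $j$ *hidden at $e$* if $j\notin C_{e'}$ for all $e'\prec e$.

Fix the algorithm's own randomness and any family of sets $(C_e)$. Run the algorithm with the answers (13) for this family, whether or not the oracle would produce it. If $j$ is hidden at $e$, then $\mathbf u_e$ in this run is independent of $\boldsymbol\omega_j$. By Hoeffding's inequality, $|x_j(\mathbf u_e)|>\delta/3$ has probability at most $2\exp(-d_0\delta^2/18)$.

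Choose $d_0$ so that

$$2^{TN\Gamma}(N\Gamma+1)T\cdot2\exp(-d_0\delta^2/18)\le1/2 .$$

The true run coincides with the run for its own family. A union bound over families, slots and indices shows that, with probability at least $1/2$, the true run satisfies

$$|x_j(\mathbf u_e)|\le\delta/3\quad\text{whenever $j$ is hidden at $e$.}\tag{14}$$

Assume (14). Then $x_j(\mathbf u_e)-j\delta$ is strictly decreasing along the hidden indices. So the hidden members of a maximizing set of agent $i$ are among the first $k_i$ hidden indices.

*Step 3: progress is bounded by the levels.* Call $j$ *new at $e$* if it belongs to $C_e$ and is hidden at $e$. Every index that is not hidden at $e$ is new at some predecessor. We claim that all indices new at $e$ are at most $2M(\theta(e)+\rho_e)$.

Assume this for the predecessors of a slot $e$ of agent $i$. At most $n-1$ of them have $\theta(e')+\rho_{e'}>\theta(e)$. Only these can have new indices in the interval

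$$\big(2M\theta(e),\,2M(\theta(e)+\rho_i)\big]\subseteq(0,T].$$

Each has at most $2\rho_i$ new indices there, because its indices are $M$ apart. The interval therefore contains at least $2M\rho_i-2(n-1)\rho_i\ge k_i$ hidden indices. By Step 2, the claim holds at $e$.

The same count at $\top$, on the interval $(2MH,T]$, shows that at least $M\rho_{\max}\ge k_i$ indices are hidden at the output.

*Step 4: the error.* Using $k_i$ hidden indices in the maximum gives

$$F_i(\mathbf u_\top)\ge-\sqrt{k_i}\,(T+1)\delta=-\tfrac12\sqrt{k_i/T}.$$

The point $\mathbf u^\circ=-RT^{-1/2}\sum_j\boldsymbol\omega_j$ lies in $\mathcal U$ and has $F_i(\mathbf u^\circ)\le-\sqrt{k_i/T}$. Since $k_i/T\ge\rho_i/(16h)$,

$$g(\mathbf u_\top)-g^*\ge\frac{LR}{4N}\sum_i\sqrt{\frac{k_i}{T}}-\frac{\sigma R^2}2\ge\frac{LR}{16\sqrt h}-\frac{\sigma R^2}2 .$$

The right side is $LR/(16\sqrt h)$ in the convex case and $L^2/(512\sigma h)$ in the strongly convex case. The error is always nonnegative, and (14) has probability at least $1/2$. Hence some fixed choice of the $\boldsymbol\omega_j$ gives at least half of these values in expectation. ∎

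*Proof of Theorem 10.* Use phases of $D$ query rounds followed by $D$ communication rounds, with all weights equal to $\eta/(ND)$. There are two options.

In the first, each agent starts from $\mathbf w^j$ and takes $D$ projected steps along $-(\mathbf s_e+\mathbf p_e)$ with step-size $\eta/D$. The point $\mathbf w^{j+1}$ is the average of the endpoints. Expanding the squares and using Jensen's inequality gives (7) with $V=(4L^2+\nu^2)/D$.

In the second, all slots query $\mathbf w^j$ and (6) is applied. This gives (7) with $V=4L^2+\nu^2/(ND)$.

The better option has $V\Delta\le8\Lambda_0$, where $\Delta=2D$. The rates now follow from (12).

It remains to deliver one vector in $\mathbb R^{2d}$ from every agent to every agent in $D$ rounds. We follow the network coding argument of [20, 21]. Agent $i$ prefixes its vector with the $i$th unit vector of $\mathbb R^N$. In each of $N-1$ blocks of $B$ rounds, every agent repeatedly broadcasts one linear combination of the packets it held before the block, with independent Gaussian coefficients. An agent can decode once its prefixes have rank $N$.

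Consider the time-expanded network with a unit supply at each agent, unlimited storage, and unit capacity for each agent's broadcast in each block. Take a finite cut separating the supplies from agent $j$ at the end. Let $Y_t$ be the set of agents on the supply side after block $t$. These sets are nested and omit $j$, and the cut supplies contribute $N-|Y_0|$.

If $Y_0\ne\emptyset$, the sets grow at most $N-1-|Y_0|$ times. So $Y_t=Y_{t-1}$ in at least $|Y_0|$ blocks. By strong connectivity, a broadcast is cut in each such block. Every cut therefore has capacity at least $N$.

An integral maximum flow now gives coefficients that forward all $N$ packets to $j$. Hence some $N\times N$ minor of its prefixes is a nonzero polynomial in the coefficients, and is almost surely nonzero. ∎

## 5. Examples

This section proves Proposition 9. Upper bounds on $\kappa$ need only be checked for $P\ge n$. Lower bounds follow by letting $P\to\infty$, using two observations.

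First, let $S$ be a set of $k$ agents with $\rho_i\ge\rho_0$, and suppose information passes between any two of them within $A$ rounds. They produce at least $n$ slots in $\lceil n/k\rceil$ rounds and share them in $A$ more. This raises a common lower bound on their levels by $\rho_0$. Hence

$$H(\rho)\ge\rho_0\Big\lfloor\frac{P}{\lceil n/k\rceil+A}\Big\rfloor.\tag{15}$$

Second, if $\bar\gamma=1$, then

$$\text{for some }k,\text{ at least $k$ agents have }\gamma_i^2\ge N/(4k).\tag{16}$$

Otherwise, sorting would give $\sum_i\gamma_i<\frac12\sqrt N\sum_{k\le N}k^{-1/2}<N$.

*Proof of Proposition 9(a).* Applying (15) to the single agent with the largest $\gamma_i$ gives $1/\kappa\le n$. Applying it to the set in (16), with $A=D$, gives $1/\kappa\le4(n/N+D+1)$.

For $\rho=(1,\dots,1)$, Lemma 12 gives $nH\le NP$. Thus $1/\kappa\ge n/N$.

Next, let $S$ consist of $\lceil N/2\rceil$ agents, and arrange the others in a directed path. Join every member of $S$ to the start of the path, and join its end to every member of $S$. Use this graph once every $B$ rounds, with no edges otherwise. Information needs at least $D/3$ rounds to pass between distinct members of $S$.

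Let $\rho$ be the indicator of $S$. By Lemma 12, a slot of $S$ at level $\ell+1$ has $n$ predecessors in $S$ at level $\ell$. Either all belong to its own agent or one belongs to another agent. Each level therefore takes at least $\min\{n,D/3\}$ rounds, and $H\le1+P/\min\{n,D/3\}\le6P/\min\{n,D\}$. Normalizing to $\bar\gamma=1$ costs a factor of at most 4, so $1/\kappa\ge\min\{n,D\}/24$.

Together these bounds give $1/\kappa\asymp\min\{n,D\}+n/N$, which is (a). ∎

*Proof of Proposition 9(b).* Inclusion of balls gives $t_j\le t_i+\operatorname{dist}(i,j)$. Take $\rho_i=t_i$. We show by induction that $\theta(i,\tau)\le2\tau$.

A predecessor $(j,\tau-\ell)$ with $\theta+\rho_j>2\tau$ must have $2\ell<t_j\le t_i+\ell$, so $\ell<t_i$. There are at most $(t_i-1)|\mathcal N(i,t_i-1)|<n$ such slots, which proves the claim. Hence $H\le2P+n\le3P$, and $\kappa\le3/\psi^2$.

Conversely, fix $\gamma$ with $\bar\gamma=1$, and put

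$$\lambda=\max_{S\ne\emptyset}\frac{\min_{i\in S}\gamma_i^2}{\lceil n/|S|\rceil+\operatorname{diam}S},$$

with distances measured in the whole graph. By (15), $H\ge\lambda(P-n-N)$. It suffices to prove $\lambda\ge1/(100\psi^2)$.

If $\operatorname{diam}C\le A-1$, the $k$th largest value of $\gamma_i^2$ on $C$ is at most $\lambda(n/k+A)$. Therefore

$$\sum_{i\in C}\gamma_i\le\sqrt\lambda\big(2\sqrt{n|C|}+|C|\sqrt A\big)\le\sqrt\lambda\big(n/\sqrt A+2|C|\sqrt A\big).\tag{17}$$

Process the agents in increasing order of $t_i$. Make $i$ a *center* if $\mathcal N(i,2t_i)$ is disjoint from the corresponding balls of earlier centers. Each agent $j$ can be assigned to a center $c$ with $t_c\le t_j$ and $\operatorname{dist}(j,c)\le4t_j$.

Split the agents assigned to $c$ according to the ranges $2^st_c\le t_j<2^{s+1}t_c$, for $s\ge0$. Apply (17) to each part, with $A=16\cdot2^st_c$. Since $\sum_s2^{-s/2}<4$, summation gives

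$$N\le\sqrt\lambda\Big(\sum_c\frac n{\sqrt{t_c}}+8N\psi\Big).$$

Every $j\in\mathcal N(c,t_c)$ has $t_j\ge t_c/2$. Otherwise $\mathcal N(j,2t_j)$ would lie inside $\mathcal N(c,2t_c)$ and meet the ball of an earlier center. Thus

$$\frac n{\sqrt{t_c}}\le|\mathcal N(c,t_c)|\sqrt{t_c}\le\sqrt2\sum_{j\in\mathcal N(c,t_c)}\sqrt{t_j}.$$

These balls are disjoint, so $N\le10N\psi\sqrt\lambda$, as required. ∎

*Proof of Proposition 9(c).* On the path and the undirected ring, $t_i\asymp\sqrt n+n/N$, so (b) applies. Deleting edges cannot increase levels. It therefore remains to bound the speed of the directed ring from below.

Take a set $S$ of $k$ agents as in (16), and put $\ell=\min\{k,\lceil\sqrt n\rceil\}$. Suppose that a member of $S$ has level at least $t$, and that the $\ell$th member of $S$ after it is $A$ edges ahead. Within $A$ rounds, the next $\ell$ members all have level at least $t$. They produce at least $n$ slots in $\lceil n/\ell\rceil$ rounds. These reach the last of them within $A$ further rounds, raising its level to at least $t+N/(4k)$.

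Repeating this $k$ times goes around the ring exactly $\ell$ times. It gains $N/4$ in at most $2\ell N+k\lceil n/\ell\rceil=O(N\sqrt n+n)$ rounds. Hence $1/\kappa=O(\sqrt n+n/N)$. ∎

## 6. Conclusion

For private nonsmooth costs, $\Gamma$ rounds on a network class are worth $\kappa\Gamma$ exact subgradient steps, up to universal constants, once $\Gamma$ is large. This gives the optimal dimension-free rates for the problem of [1], on its full class of graph sequences and on every shift-invariant subclass. We have not determined the shortest possible transient for a general class, or whether short messages always suffice.

## References

[1] J. Zhu, P. Xie, M. Zhang, R. Zheng, L. Xing, and Q. Wu, "Distributed stochastic subgradient projection algorithms based on weight-balancing over time-varying directed graphs," *Complexity*, Article ID 8030792, 2019.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, pp. 48–61, 2009.

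[3] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Transactions on Automatic Control*, vol. 60, pp. 601–615, 2015.

[4] A. Nedić and A. Olshevsky, "Stochastic gradient-push for strongly convex functions on time-varying directed graphs," *IEEE Transactions on Automatic Control*, vol. 61, pp. 3936–3947, 2016.

[5] A. Makhdoumi and A. Ozdaglar, "Graph balancing for distributed subgradient methods over directed graphs," in *Proceedings of CDC*, 2015.

[6] Y. Lin and J. Liu, "An analysis tool for push-sum based distributed optimization," arXiv:2304.09443, 2023.

[7] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992, 2026.

[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," arXiv:1806.00291, 2018.

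[9] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," arXiv:1701.03961, 2017.

[10] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031, 2024.

[11] M. Divilkovskiy and A. Gasnikov, "Stochastic decentralized optimization of non-smooth convex and convex-concave problems over time-varying networks," in *Proceedings of AAAI*, 2026; arXiv:2508.09029.

[12] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao, "Optimal distributed online prediction using mini-batches," *Journal of Machine Learning Research*, vol. 13, 2012.

[13] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[14] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proceedings of NeurIPS*, 2018.

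[15] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *Proceedings of COLT*, 2021.

[16] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, 1994.

[17] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences," in *Proceedings of NeurIPS*, 2013.

[18] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Transactions on Automatic Control*, vol. 37, 1992.

[19] E. Hazan and S. Kale, "Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization," *Journal of Machine Learning Research*, vol. 15, 2014.

[20] T. Ho, M. Médard, R. Koetter, D. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Transactions on Information Theory*, vol. 52, 2006.

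[21] B. Haeupler and D. Karger, "Faster information dissemination in dynamic networks via network coding," in *Proceedings of PODC*, 2011.
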